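\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumitem}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
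\newtheorem{Assumption}{Assumption}

\title{Decentralized Online Learning on Any Graph:\\ Minimax Dynamic Regret without the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized online learning, $n$ users on a graph face losses with an adversarial component of size $G$ and a stochastic component of size $\sigma$. Zhao et al.\ (2019) showed that communication reduces the regret caused by the second component. Their bound deteriorates with the spectral gap of the network, even in its leading term. This raises a question: \emph{how much does a given network really cost?} We answer it for every connected graph. For smooth losses, a multiscale online gradient method (MOG) attains the centralized rate $\sqrt{(1+M)T(n^2G^2+n\sigma^2)}$ plus a term of order $T^{1/3}$, where $M$ is the budget of the dynamics. Neither term involves the spectral gap. For nonsmooth losses, and for constrained models, we determine the minimax dynamic regret of each graph up to a universal constant. It is governed by the growth of balls in the graph. For smooth losses whose smoothness constant is at least $G$ divided by the diameter of the domain, we determine it up to a factor polylogarithmic in $n$. The lower bounds hold for all algorithms. We also improve every term of the known bound for the original algorithm, decentralized online gradient (DOG).
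\end{abstract}

\section{Introduction}
In decentralized online learning, each node of a network holds a model, pays its own loss in every iteration, and talks only to its neighbors. The total loss is compared with that of one sequence of models shared by all nodes. This sequence lies in a set of diameter $D$ and has path length at most $M$. Write $P=D(D+M)$. If expected gradients have norm at most $G$ and the gradient noise has variance at most $\sigma^2$, a central server achieves regret of order
\[
\Rcal_0:=\sqrt{PT\,(n^2G^2+n\sigma^2)}.
\]
Zhao et al.~\cite{zhao} studied what remains possible without a server. Their main theorem says that, for $L$-smooth losses and a mixing matrix with spectral gap $1-\rho$, DOG with learning rate $\eta$ has regret at most
\begin{equation}\label{eq:old}
\frac{n(D^2+4DM)}{2\eta}+\eta T\sigma^2+\Big(2+\frac1{1-\rho}\Big)\eta nTG^2+\frac{(2L\eta^2+4L^2\eta^3)\,nT(G^2+\sigma^2)}{(1-\rho)^2}.
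\end{equation}
This leaves two matters unresolved.
\begin{itemize}[leftmargin=*]
\item (\textbf{Poorly connected networks}) At the best learning rate, \eqref{eq:old} is still at least of order $nG\sqrt{PT/(1-\rho)}$. On a ring with $\sigma^2\le nG^2$, this exceeds $\Rcal_0$ by a factor of order $n$.
\item (\textbf{Optimality}) No accompanying lower bound depends on the network. So the result does not tell us whether the gap, or smoothness, is needed.
\end{itemize}
We therefore ask: \emph{What is the smallest regret that any algorithm can guarantee on a given graph?}

The answer depends on smoothness. With smooth losses, every connected graph admits regret $\mathcal O(\Rcal_0)$ plus a lower-order term (Corollary~\ref{cor:free}). Without smoothness, the network can matter at every horizon. Let $b_i$ be the least integer $s$ such that $s$ times the number of nodes at distance less than $s$ from node $i$ reaches $\sigma^2/G^2$. For long horizons, the minimax regret is
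\[
\Theta\Big(G\sqrt{PT}\sum_{i=1}^n\sqrt{b_i}\Big)
\]
with universal constants. Theorem~\ref{thm:lip} gives the formula for all horizons. Theorem~\ref{thm:smooth} gives the corresponding formula for $L$-smooth losses with $L\ge G/D$, up to logarithms in $n$. Theorem~\ref{thm:dog} improves \eqref{eq:old} term by term without changing the algorithm.

\textbf{Notations.}
\begin{itemize}[leftmargin=*]
\item $\dist(i,j)$ is the graph distance and $B_i(s)=\{j:\dist(i,j)<s\}$, so $B_i(1)=\{i\}$. We set $\lambda=\log_2(2n)$. A \emph{dyadic} number is one of $1,2,4,\dots$.
\item $\norm{\cdot}$ is the Euclidean or operator norm. The symbols $\lesssim$ and $\asymp$ hide universal constants. Bold vectors stack one vector of $\RR^d$ per node, and matrices act on the node index.
\end{itemize}

\section{Related work}
\textbf{Decentralized online learning.} The closest work is~\cite{zhao}, whose formulation we adopt. He et al.~\cite{he} treat static regret on directed networks, with constants that depend on the topology. For networks with a server, Patel et al.~\cite{patel} show that collaboration does not help against fully adversarial losses with gradient feedback, and Sahu et al.~\cite{sahu} show that it can help static regret when the adversary chooses distributions. We know of no earlier matching bounds for the formulation of~\cite{zhao} on general graphs.

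A separate line of work evaluates each node's model on the losses of \emph{all} nodes~\cite{shah}. For that criterion the gap is unavoidable: the worst-case regret is $n(1-\rho)^{-1/4}\sqrt T$ up to logarithms~\cite{wan}, and this has been extended to compressed messages~\cite{yang}. Those lower bounds do not apply when a node pays only its own loss. For cooperative bandits, Cesa-Bianchi et al.~\cite{cb} trade a delay against the independence number of a power of the graph, and Bar-On and Mansour~\cite{baron} organize agents around centers. Our nonsmooth upper bound uses the same kind of trade-off.

\textbf{Decentralized stochastic optimization.} For a fixed objective, the gap is known to be a coarse description of a network. Vogels et al.~\cite{vogels} use an effective number of neighbors. Takezawa et al.~\cite{takezawa} bound the effect of noise through the whole spectrum, and the last term of our Theorem~\ref{thm:dog} is an online analogue of theirs. Near-optimal complexities are known in terms of communication times~\cite{tyurin} and of the gap~\cite{kluger}. These results do not cover losses that change adversarially.

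\textbf{Dynamic regret.} Zinkevich~\cite{zink} introduced the path-length budget and the telescoping argument that we use. Zhang et al.~\cite{zhang} proved the matching lower bound for one learner by cutting time into epochs, as we do. Jacobsen et al.~\cite{jacobsen} study dynamic regret through kernels on time.

\textbf{Borrowed techniques.} Hiding communication behind mini-batches comes from~\cite{dekel}; see also~\cite{wan}. The radii $b_i$ and the greedy choice of centers adapt the facility-location method of Mettu and Plaxton~\cite{mp}. We also use standard hierarchies of nets, perturbed iterates~\cite{mania}, P\'olya's criterion~\cite{polya}, and Assouad's hypercube method~\cite{assouad}. The two main ingredients that we believe to be new are a positive semidefinite correction that cancels the cost of delay while respecting graph distances, and a sliding-window instance that is hard for all nodes at once, each at its own time scale.

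\section{Problem formulation}
Let $\Gcal$ be a connected undirected graph on $[n]$. In iteration $t$, node $i$ chooses $x_{i,t}\in\RR^d$, receives a convex loss $f_{i,t}(\cdot;\xi_{i,t})$, and then exchanges messages with its neighbors. The functions and distributions are fixed in advance, and the $\xi_{i,t}$ are independent. Put $F_{i,t}=\EE f_{i,t}(\cdot;\xi_{i,t})$.

Messages travel one edge per iteration and are otherwise unrestricted. Thus $x_{i,t}$ may depend on shared randomness and on the losses received by node $j$ at times
\begin{equation}\label{eq:cone}
t'\le t-\max\{1,\dist(i,j)\}.
\end{equation}
Algorithms know the graph and the problem parameters.

Let $\Xcal\ni0$ be a known closed convex set of diameter at most $D$. A \emph{comparator} is a deterministic sequence $u_1,\dots,u_T\in\Xcal$ with $\sum_t\norm{u_{t+1}-u_t}\le M$. The dynamic regret of a set $U$ of nodes is
\[
\Rcal_T(U)=\sup_{(u_t)}\ \EE\sum_{i\in U}\sum_{t=1}^T\big(F_{i,t}(x_{i,t})-F_{i,t}(u_t)\big).
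\]
It is subadditive over disjoint sets. The quantity $\Rcal_T=\Rcal_T([n])$ is the dynamic regret of~\cite{zhao}, where $D^2$ is called $R$. No comparator has path length above $D(T-1)$, so we assume $M\le D(T-1)$. The \emph{effective horizon} is then
\[
\tau=\frac{DT}{D+M}\in[1,T].
\]
An algorithm is \emph{proper} if it always plays in $\Xcal$. DOG makes no projection and need not be proper.

\section{Multiscale Online Gradient (MOG) algorithm}
We first describe the method, and then give upper and lower bounds on the regret.

\subsection{Algorithm description}
MOG is run by a \emph{team} $U\subseteq[n]$, for which the other nodes act as relays. Its parameters are a learning rate $\eta$ and dyadic numbers $b\le r$. Define the scales $s_j=2^jb$ for $0\le j\le J$, where $s_J=r$.

Set $C_{-1}=U$. Let $C_j$ be a maximal subset of $C_{j-1}$ whose balls $B_c(s_j)$ are pairwise disjoint, and let $N_j=|C_j|$. Fix a shortest-path forest of $\Gcal$ with root set $C_j$. The \emph{parent} of $c\in C_{j-1}$ is the root of its tree. By maximality, it lies at distance less than $2s_j$ from $c$. A \emph{cell} of level $j$ consists of the team members with a common ancestor in $C_j$. Let $\Pi_j\in\RR^{U\times U}$ average within these cells. The $\Pi_j$ are orthogonal projections of rank $N_j$ with decreasing ranges.

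Define
\[
\Gamma=\Big(\sum_{j=0}^J\sqrt{s_jN_j}\Big)^2,\qquad \delta_j=\sqrt{s_jN_j/\Gamma},\qquad
\ell_j(s)=2-\sum_{l<j}\delta_l-\frac{\delta_j\,s}{16s_j}.
\]
Note that $\sum_j\delta_j=1$. With $\kappa_{-1}=0$, put
\[
\kappa_j=\max\{0,\ell_0,\dots,\ell_j\},\qquad \A(s)=\sum_{j=0}^J\big(\kappa_j(s)-\kappa_{j-1}(s)\big)\Pi_j .
\]
The matrix $\A(s)$ is applied to gradients that are $s$ iterations old. Older gradients are averaged over larger cells.

\begin{algorithm}[h]
\caption{\textsc{MOG}: Multiscale Online Gradient method.}\label{alg}
\begin{algorithmic}[1]
\Require Team $U$, dyadic $b\le r$, learning rate $\eta$.
\State Cut $[T]$ into blocks $\Tcal_1,\Tcal_2,\dots$ of length $8r$ (the last may be shorter). Set $\z_0=\z_1=\mathbf 0$.
\For{each block $k$ and each $t\in\Tcal_k$}
\State \textbf{Play} $\displaystyle \x_t=\z_{k-1}-4\eta\sum_{t'\in\Tcal_k,\ t'\le t-8b}\A(t-t')\,\g_{t'}$.
\State \textbf{Compute} $g_{i,t}=\nabla f_{i,t}(x_{i,t};\xi_{i,t})$ for $i\in U$.
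\State \textbf{Forward} partial sums of gradients up the forests, and cell averages down.
\EndFor
\Statex When the averages of block $k$ arrive, \textbf{update} $\z_{k+1}=\operatorname{Proj}_{\Xcal^U}\big(\z_k-\eta\sum_{t\in\Tcal_k}\Pi_J\g_t\big)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} respects \eqref{eq:cone}. The route from a node to its level-$j$ ancestor has length less than $2(s_0+\dots+s_j)<4s_j$. So each node knows its entry of $\Pi_j\g_{t'}$ at time $t'+8s_j$. For $j\ge1$ and $s\le8s_j=16s_{j-1}$,
\[
\ell_{j-1}(s)\ge2-\sum_{l<j}\delta_l\ge\ell_j(s).
\]
Hence $\kappa_j(s)=\kappa_{j-1}(s)$, and $\Pi_j\g_{t'}$ is not used before it arrives. For $j=0$ the same follows from the condition $t'\le t-8b$. Finally, $\z_{k-1}$ uses only blocks up to $k-2$. One run of MOG sends $\mathcal O((J+1)^2)$ vectors per edge and iteration.

If $b=r$, the sum in line 3 is empty. MOG is then delayed mini-batch gradient descent within cells, and it is proper.

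\subsection{Dynamic regret analysis}
\begin{Assumption}\label{ass}
There are $G,\sigma>0$ and $L\in(0,\infty]$ such that, for all $i,t$ and $x\in\RR^d$:
\begin{itemize}[leftmargin=*]
\item The subgradient $\nabla f_{i,t}(x;\xi_{i,t})$ has mean $\nabla F_{i,t}(x)\in\partial F_{i,t}(x)$, and $\norm{\nabla F_{i,t}(x)}\le G$.
\item $\EE\norm{\nabla f_{i,t}(x;\xi_{i,t})-\nabla F_{i,t}(x)}^2\le\sigma^2$.
\item $\nabla F_{i,t}$ is $L$-Lipschitz. For $L=\infty$ this condition is void.
\end{itemize}
\end{Assumption}

\begin{Theorem}\label{thm:main}
Under Assumption~\ref{ass}, MOG run by a team $U$ of $m$ nodes satisfies
\[
\Rcal_T(U)\le\frac{mP}{\eta}+8mGrM+\eta T\big(64\,mbG^2+6N_J\sigma^2\big)+1024\,L\eta^2\sigma^2T\,\Gamma .
\]
If $b=r$, the last term can be omitted, even when $L=\infty$.
\end{Theorem}

The term in $G^2$ contains the smallest scale $b$, whereas the noise is averaged at the largest scale $r$. Taking $b=1$ gives a bound that is the same for all graphs. A smoothness constant below $G/D$ can be rounded up to apply it.

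\begin{Corollary}\label{cor:free}
Let $G/D\le L<\infty$. On every connected graph, MOG with $U=[n]$, $b=1$ and suitable $r\le n$ and $\eta$ satisfies
\[
\Rcal_T\lesssim\sqrt{PT(n^2G^2+n\sigma^2)}+n\big(L\sigma^2P^2T\lambda^2\big)^{1/3}.
\]
\end{Corollary}

We now turn to optimality. Fix $\Gcal,T,D,M,G,\sigma$, and define the minimax regret
\[
\Rcal^*_L=\sup_{d,\,\Xcal}\ \inf_{\text{algorithms}}\ \sup_{\text{losses satisfying Assumption \ref{ass}}}\Rcal_T .
\]
Let $\Rcal^{\rm prop}_L$ be the same quantity with the infimum restricted to proper algorithms.

\begin{Theorem}\label{thm:lip}
Let $b_i=\min\{s\in\{1,2,\dots\}:s\,|B_i(s)|\ge\sigma^2/G^2\}$. For every connected graph and every $L\in(0,\infty]$,
\[
\Rcal^*_\infty\ \asymp\ \Rcal^{\rm prop}_L\ \asymp\ G\sqrt{PT}\,\sum_{i=1}^n\sqrt{\min\{b_i,\tau\}} .
\]
For proper algorithms, the lower bound already holds with linear losses.
\end{Theorem}

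For smooth losses and unrestricted models, let $v_U(s)=\max_{i\in U}|B_i(s)\cap U|$, and define
\begin{align*}
\psi(s,v)&=\min\Big\{G\sqrt{sPT},\ \ \sigma\sqrt{PT/v},\ \ \big(L\sigma^2P^2Ts/v\big)^{1/3}\Big\},\\
\Psi&=nG\sqrt{PT}+\max_{\emptyset\ne U\subseteq[n]}\ \max_{s\in\{1,\dots,\lfloor\tau\rfloor\}}|U|\,\psi\big(s,v_U(s)\big).
\end{align*}

\begin{Theorem}\label{thm:smooth}
Let $G/D\le L<\infty$. For every connected graph,
\[
\Psi/40\le\Rcal^*_L\lesssim\lambda^{8/3}\,\Psi .
\]
If $|B_i(s)|$ does not depend on $i$, the factor $\lambda^{8/3}$ can be replaced by $\lambda^{2/3}$. The lower bound holds for all $L>0$.
\end{Theorem}

\begin{Corollary}\label{cor:ring}
Let $G/D\le L<\infty$ and
\[
Q=\min\Big\{nGDT,\ \ \Rcal_0+n\min\big\{\sqrt{G\sigma PT},\ (L\sigma^2P^2T)^{1/3}\big\}\Big\}.
\]
Every connected graph satisfies $\min\{nGDT,\Rcal_0\}\lesssim\Rcal^*_L\lesssim\lambda^{2/3}Q$. The ring satisfies $\Rcal^*_L\gtrsim Q$.
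\end{Corollary}

\begin{itemize}[leftmargin=*]
\item (\textbf{Tightness.}) The lower bounds allow randomization, messages of any size, and observation of whole loss functions. The upper bounds use one gradient per node and iteration. By Corollary~\ref{cor:ring}, the $T^{1/3}$ term in Corollary~\ref{cor:free} cannot be removed, and the ring is the hardest graph up to a factor $\lambda^{2/3}$.
\item (\textbf{Insight.}) Waiting for distant gradients reduces noise, but it lets the adversary exploit a stale model. Recent nearby gradients can repair the staleness, at the price of a perturbation with mean zero. For a smooth loss this price is quadratic in $\eta$, so it becomes negligible. Theorem~\ref{thm:lip} shows that no such repair is possible in the worst case if the loss may have kinks or the model must stay in $\Xcal$.
\item (\textbf{Comparison with the existing bound.}) Corollary~\ref{cor:free} removes $1/(1-\rho)$ from the leading term of \eqref{eq:old}. For fixed $M$ and large $T$, it is within a universal constant of the best regret on the complete graph. It also needs no assumption that the iterates stay bounded.
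\end{itemize}

One step of the analysis also sharpens the guarantee for DOG itself. DOG starts at $\x_1=\mathbf 0$ and iterates $\x_{t+1}=\W\x_t-\eta\g_t$. Here $\W$ is doubly stochastic, possibly asymmetric, and $\rho=\norm{\W-\V}<1$ for $\V=\mathbf{11}^\top/n$.

\begin{Theorem}\label{thm:dog}
Let Assumption~\ref{ass} hold with $L<\infty$. If $M>0$, assume as in~\cite{zhao} that the average model $\bar x_t$ stays within distance $D$ of the comparator points. With $\alpha=\max\{\min_i\W_{ii},\,(1-\rho)/2\}$, DOG satisfies
\[
\Rcal_T\le\frac{n(D^2+2DM)}{2\eta}+\frac{\eta T\sigma^2}{2}+\frac{\eta nTG^2}{2\alpha}+\frac{L\eta^2T\sigma^2}{2}\sum_{s\ge0}\norm{\W^s-\V}_F^2 .
\]
The last sum is at most $n/(1-\rho^2)$.
\end{Theorem}
Each term is at most its counterpart in \eqref{eq:old}. If every node keeps a constant weight on its own model, the gap disappears from the terms linear in $\eta$.

\section{Case studies}
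We report no numerical experiments. Instead we evaluate the formulas on standard networks. Take $M=0$, $\sigma^2=nG^2$ and $T\ge\sqrt n$, so that $\Rcal_0\asymp nGD\sqrt T$.

\textbf{Without smoothness, sparse networks have a permanent cost.} On the torus of fixed dimension $k$, the size of $B_i(s)$ is of order $\min\{s^k,n\}$. So $b_i$ is of order $n^{1/(k+1)}$, and $\Rcal^*_\infty/\Rcal_0$ is of order $n^{1/(2k+2)}$. For the ring this ratio is $n^{1/4}$, however large $T$ is.

\textbf{With smoothness, the cost is transient.} On the ring with $L=G/D$, Corollary~\ref{cor:ring} shows that $\Rcal^*_L/\Rcal_0$ is of order $1+(n^2/T)^{1/6}$, up to a factor $\lambda^{2/3}$. The ratio of \eqref{eq:old} to $\Rcal_0$ is at least of order $n$ for every $T$.

\textbf{A larger spectral gap need not mean smaller regret.} Two equal cliques joined by one edge have $1-\rho\le4/n$ for every $\W$, as the $\pm1$ indicator of the cliques shows. Yet $b_i\le4$, so $\Rcal^*_\infty\asymp\Rcal_0$. A bounded-degree expander has a constant gap. Its balls grow exponentially, so $\Rcal^*_\infty$ is of order $\Rcal_0\sqrt{\log n}$.

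\section{Conclusion}
When each user pays its own loss, the value of a network is determined by how many users can be heard within each delay. We obtained the minimax dynamic regret of every graph up to constants for nonsmooth or constrained problems, and up to logarithms for smooth problems with $L\ge G/D$. We have not closed the logarithmic gap or matched the bounds for unconstrained models with $L<G/D$. The lower bounds use dimension of order $\tau$. MOG needs the graph and the parameters in advance, and it exchanges sums of gradients, for which we make no privacy claim.

\newpage
\section*{Supplementary materials for theoretical analysis}
The definitions of $P$ and $\tau$ give
\begin{equation}\label{eq:id}
P\tau=D^2T,\qquad \sqrt{\tau PT}=DT,\qquad M\le P/D=\sqrt{PT/\tau}.
\end{equation}
A node that always plays $0$ has regret at most $GDT$.

For the upper bounds, fix a comparator and let $\uu_t$ stack $m$ copies of $u_t$. Write $F_t(\x)=\sum_{i\in U}F_{i,t}(x_i)$, $\bmu_t=\nabla F_t(\x_t)$ and $\bzeta_t=\g_t-\bmu_t$. Then $F_t$ is convex and $L$-smooth, and $\norm{\bmu_t}^2\le mG^2$. Given the past, the $\zeta_{i,t}$ have mean zero and are independent across $i$. Hence, for deterministic matrices $\mathbf B_t$,
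\begin{equation}\label{eq:var}
\EE\Big\|\sum_t\mathbf B_t\bzeta_t\Big\|^2\le\sigma^2\sum_t\norm{\mathbf B_t}_F^2 .
\end{equation}

\textbf{Proof of Theorem~\ref{thm:main}:}
\begin{proof}
For $t\in\Tcal_k$, write $\x_t=\z_{k-1}+\y_t+\e_t$, where
\[
\y_t=-4\eta\sum_{t'\in\Tcal_k,\,t'\le t-8b}\A(t-t')\bmu_{t'},\qquad
\e_t=-4\eta\sum_{t'\in\Tcal_k,\,t'\le t-8b}\A(t-t')\bzeta_{t'} .
\]
Let $\uu^{(k)}$ be the value of $\uu_t$ at the start of block $k$. Since $\EE\e_t=\mathbf0$, Lemma~\ref{lem:noise} bounds the regret by
\[
\underbrace{\EE\sum_k\sum_{t\in\Tcal_k}\ip{\bmu_t,\z_{k-1}-\uu^{(k)}}}_{I_1}
+\underbrace{\EE\sum_t\ip{\bmu_t,\y_t}}_{I_2}
+\underbrace{\EE\sum_k\sum_{t\in\Tcal_k}\ip{\bmu_t,\uu^{(k)}-\uu_t}}_{I_3}
+\underbrace{\frac L2\sum_t\EE\norm{\e_t}^2}_{I_4}.
\]
If $b=r$, then $\e_t=\mathbf0$, and convexity alone gives this bound without $I_4$.

\emph{The term $I_1$.} Let $\q_k=\Pi_J\sum_{t\in\Tcal_k}\g_t$ and $\bar\q_k=\Pi_J\sum_{t\in\Tcal_k}\bmu_t$, with $\q_0=\mathbf 0$. The vector $\z_{k-1}-\uu^{(k)}$ is constant on level-$J$ cells and is determined before block $k$. Therefore $I_1=\EE\sum_k\ip{\q_k,\z_{k-1}-\uu^{(k)}}$. Since projection is nonexpansive,
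\begin{align*}
\ip{\q_k,\z_k-\uu^{(k)}}&\le\frac{\norm{\z_k-\uu^{(k)}}^2-\norm{\z_{k+1}-\uu^{(k)}}^2}{2\eta}+\frac\eta2\norm{\q_k}^2,\\
\ip{\q_k,\z_{k-1}-\z_k}&\le\eta\norm{\q_k}\norm{\q_{k-1}}\le\frac\eta2\big(\norm{\q_k}^2+\norm{\q_{k-1}}^2\big).
\end{align*}
For $z,u,u'\in\Xcal$ we have $\norm{z-u'}^2-\norm{z-u}^2\le2D\norm{u-u'}$. So the numerators sum to at most $m(D^2+2DM)\le2mP$. Also $\norm{\q_k}^2\le\frac43\norm{\bar\q_k}^2+4\norm{\q_k-\bar\q_k}^2$, and \eqref{eq:var} gives $\EE\norm{\q_k-\bar\q_k}^2\le|\Tcal_k|N_J\sigma^2$. Thus
\begin{equation}\label{eq:I1}
I_1\le\frac{mP}\eta+\frac{3\eta}2\sum_k\EE\norm{\q_k}^2\le\frac{mP}\eta+2\eta\sum_k\EE\norm{\bar\q_k}^2+6\eta TN_J\sigma^2 .
\end{equation}

\emph{The term $I_2$.} Lemma~\ref{lem:kernel}(a) gives $\sum_{t,t'\in\Tcal_k}\ip{\bmu_t,\A(|t-t'|)\bmu_{t'}}\ge\norm{\bar\q_k}^2$. At most $16b|\Tcal_k|$ ordered pairs have $|t-t'|<8b$. By Lemma~\ref{lem:kernel}(b), each contributes at most $2mG^2$. As $\A(s)$ is symmetric,
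\[
2\sum_{t,t'\in\Tcal_k,\ t'\le t-8b}\ip{\bmu_t,\A(t-t')\bmu_{t'}}\ge\norm{\bar\q_k}^2-32\,b|\Tcal_k|mG^2 .
\]
Multiplying by $-2\eta$ and summing over blocks yields
\begin{equation}\label{eq:I2}
I_2\le-2\eta\sum_k\EE\norm{\bar\q_k}^2+64\,\eta TmbG^2 .
\end{equation}

\emph{The terms $I_3$ and $I_4$.} Each summand of $I_3$ is at most $mG$ times the path length of the comparator within its block. Hence $I_3\le8mGrM$. By \eqref{eq:var} and Lemma~\ref{lem:kernel}(b), $\EE\norm{\e_t}^2\le16\eta^2\sigma^2\cdot128\,\Gamma$. Hence $I_4\le1024L\eta^2\sigma^2T\Gamma$.

Add the four bounds. The terms $\norm{\bar\q_k}^2$ in \eqref{eq:I1} and \eqref{eq:I2} cancel, and the theorem follows.
\end{proof}

\begin{Lemma}\label{lem:noise}
Let $F$ be convex with $L$-Lipschitz gradient on a Euclidean space, and let $\uu$ be deterministic. Let $\x,\e$ be square-integrable random vectors, possibly dependent, with $\EE\e=\mathbf0$. Then
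\[
\EE[F(\x)-F(\uu)]\le\EE\ip{\nabla F(\x),\x-\e-\uu}+\tfrac L2\EE\norm{\e}^2 .
\]
\end{Lemma}
\begin{proof}
Let $\Delta=\nabla F(\x)-\nabla F(\uu)$. Smooth convex functions satisfy
$F(\x)-F(\uu)\le\ip{\nabla F(\x),\x-\uu}-\norm\Delta^2/(2L)$ \cite[Theorem 2.1.5]{nest}. Moreover,
$\EE\ip{\nabla F(\x),\e}=\EE\ip{\Delta,\e}\le\EE\norm\Delta^2/(2L)+\frac L2\EE\norm\e^2$. Combine the two inequalities.
\end{proof}

\begin{Lemma}\label{lem:kernel}
\emph{(a)} For any interval $\Tcal$ of at most $8r$ iterations and any stacked vectors $\bmu_t$,
\[
\sum_{t,t'\in\Tcal}\ip{\bmu_t,\A(|t-t'|)\bmu_{t'}}\ge\Big\|\Pi_J\sum_{t\in\Tcal}\bmu_t\Big\|^2 .
\]
\emph{(b)} $\norm{\A(s)}\le2$ for $s\ge0$, and $\sum_{s=1}^\infty\norm{\A(s)}_F^2\le128\,\Gamma$.
\end{Lemma}
\begin{proof}
Put $\Pi_{J+1}=0$ and $E_j=\Pi_j-\Pi_{j+1}$. The $E_j$ are mutually orthogonal projections of rank at most $N_j$, and $E_J=\Pi_J$. Summation by parts gives $\A(s)=\sum_j\kappa_j(s)E_j$.

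(a) Call a function on $[0,\infty)$ \emph{admissible} if it is convex, piecewise linear, nonincreasing and eventually zero. Such a function $\kappa$ is a nonnegative combination of functions $(c-s)_+$. The number $(c-|t-t'|)_+$ is the inner product of the indicators of $[t,t+c]$ and $[t',t'+c]$. So the matrix $(\kappa(|t-t'|))_{t,t'}$ is positive semidefinite. This is P\'olya's argument.

Every $\kappa_j$ is admissible, so the components $j<J$ contribute nonnegative amounts. On $[0,8r]$ we have $\kappa_J\ge\ell_J\ge2-\sum_{j\le J}\delta_j=1$. There $\kappa_J=1+(\kappa_J-1)_+$, and $(\kappa_J-1)_+$ is admissible. The constant $1$ contributes exactly $\norm{\Pi_J\sum_t\bmu_t}^2$.

(b) The first claim follows from $0\le\kappa_j\le2$. Next, $\ell_l(s)\le0$ for $s\ge32s_l/\delta_l$. The ratio $s_l/\delta_l=\sqrt{\Gamma s_l/N_l}$ increases with $l$, so $\kappa_j$ vanishes from $32s_j/\delta_j$ on. Hence
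\[
\sum_{s\ge1}\norm{\A(s)}_F^2\le\sum_jN_j\cdot4\cdot\frac{32s_j}{\delta_j}=128\,\Gamma.\qedhere
\]
\end{proof}

\textbf{Proof of Corollary~\ref{cor:free}:}
\begin{proof}
Let $r$ be the largest dyadic number not exceeding $\max\{1,\min\{n,1/(L\eta)\}\}$. In a connected graph, $|B_i(s)|\ge\min\{s,n\}$ for integers $s\ge1$. Disjointness of the balls therefore gives $N_j\le n/s_j$. It follows that $\Gamma\le n(J+1)^2\le n\lambda^2$ and $N_J\le n/r\le2+2nL\eta$. By $L\ge G/D$ and \eqref{eq:id},
\[
GrM\le GM+DM/\eta\le G\sqrt{PT}+P/\eta .
\]
Theorem~\ref{thm:main} now gives
\[
\Rcal_T\lesssim\Rcal_0+nP/\eta+\eta T(nG^2+\sigma^2)+nL\eta^2\sigma^2T\lambda^2 .
\]
Take $\eta=\min\big\{\sqrt{nP/(T(nG^2+\sigma^2))},\ (P/(L\sigma^2T\lambda^2))^{1/3}\big\}$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:lip}:}
\begin{proof}
\emph{Upper bound.} We construct a proper algorithm that does not use smoothness. Scan the nodes in nondecreasing order of $b_i$. Make $i$ a center if $B_i(2b_i)$ contains no earlier center. Every node $i$ then has a center $c(i)\in B_i(2b_i)$ with $b_{c(i)}\le b_i$. We need two facts.
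\begin{enumerate}[label=(\roman*)]
\item The balls $B_c(b_c)$ of the centers are disjoint. Indeed, if $c'$ precedes $c$, then $\dist(c,c')\ge2b_c\ge b_c+b_{c'}$.
\item If $c$ is a center and $j\in B_c(b_c)$, then $b_j\ge b_c/2$. Otherwise $c(j)$ precedes $c$ and $\dist(c,c(j))<b_c+2b_j<2b_c$, which is impossible.
\end{enumerate}
For each center $c$ and dyadic $a$, form the team $U_{c,a}=\{i:c(i)=c,\ a/2<b_i\le a\}$. These teams partition $[n]$. If $a>\tau$, the members play $0$. Each then pays at most $GDT=G\sqrt{\tau PT}\le G\sqrt{2PT\min\{b_i,\tau\}}$.

If $a\le\tau$ and the team has $m\ge1$ members, it runs MOG with $b=r=2a$. All its balls $B_i(2a)$ contain $c$, so $N_0=1$. By \eqref{eq:id}, $aM\le\sqrt{aPT}$. Optimizing $\eta$ in Theorem~\ref{thm:main}, and then using the AM--GM inequality, gives
\[
\Rcal_T(U_{c,a})\lesssim\sqrt{PT}\,\big(mG\sqrt a+\sigma\sqrt m\big)\lesssim\sqrt{PT}\Big(mG\sqrt a+\frac{\sigma^2}{G\sqrt a}\Big).
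\]
The terms $mG\sqrt a$ sum to $\mathcal O(G\sum_i\sqrt{\min\{b_i,\tau\}})$. For a fixed center $c$, these teams have $b_c\le a\le\tau$. So its second terms are bounded by a geometric series, whose sum is at most a constant times
\[
\frac{\sigma^2}{G\sqrt{b_c}}\le G\sqrt{b_c}\,|B_c(b_c)|\le\sqrt2\,G\sum_{j\in B_c(b_c)}\sqrt{\min\{b_j,\tau\}} .
\]
Here we used the definition of $b_c$ and (ii). Summing over centers and using (i) proves the upper bound.

\emph{Lower bound.} Apply Lemma~\ref{lem:lower} below with $\gamma_i=G/2$ and $\beta_i=\min\{\lceil b_i/3\rceil,\lfloor\tau\rfloor\}$. Since $B_i(b_i)\subseteq B_j(b_i+\dist(i,j))$, we have $b_j\le b_i+\dist(i,j)$. If $\dist(i,j)<\beta_j$, then
\[
3(\beta_j-1)\le b_j-1\le(b_i-1)+(\beta_j-1),
\qquad\text{so}\qquad \dist(i,j)\le\beta_j-1\le\frac{b_i-1}2 .
\]
Thus $\iota_i=0$ if $b_i=1$. If $b_i\ge2$, the minimality of $b_i$ gives
\[
\iota_i\le\frac{G^2}{4\sigma^2}\cdot\frac{b_i-1}2\,|B_i(b_i-1)|<\frac18 .
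\]
So both $\Rcal^*_\infty$ and $\Rcal_L^{\rm prop}$ are at least $\frac1{16}G\sqrt{PT}\sum_i\sqrt{\beta_i}$. Finally, $\beta_i\ge\min\{b_i,\tau\}/3$.
\end{proof}

\begin{Lemma}\label{lem:lower}
Choose integers $\beta_i\in[1,\tau]$ and reals $\gamma_i\in[0,G/2]$. Put
$\iota_i=\sigma^{-2}\sum_{j:\,\dist(i,j)<\beta_j}(\beta_j-1)\gamma_j^2$. For every $L\in(0,\infty]$,
\[
\Rcal^*_L\ge\sum_{i=1}^n\Big[\frac{\sqrt{PT}}4\,\gamma_i\sqrt{\beta_i}\,\big(1-\sqrt{\iota_i}\big)-\frac{T\gamma_i^2\iota_i}{2L}\Big].
\]
For proper algorithms the bound holds without the last term, and with linear losses.
\end{Lemma}
\begin{proof}
\emph{The instance.} Let $d=\lfloor4\tau\rfloor$, $\epsilon=D/(4\sqrt\tau)$ and $\Xcal=[-\epsilon,\epsilon]^d$. This set has diameter at most $D$, and $T\epsilon=\sqrt{PT}/4$. Define
\[
H(x)=\max_{\norm y\le G/2}\Big\{\ip{y,x}-\epsilon\norm y_1-\frac{\norm y^2}{2L}\Big\}.
\]
The function $H$ is convex and $G/2$-Lipschitz, and it vanishes on $\Xcal$. For finite $L$ it is the conjugate of a $1/L$-strongly convex function, so it is $L$-smooth.

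Let $K=1+\lfloor M/D\rfloor\ge T/(2\tau)$. Cut $[T]$ into at most $K$ epochs of length at most $\lceil T/K\rceil\le3\tau$. For each epoch, draw an independent uniform $\theta\in\{\pm1\}^d$. If $t$ is the $p$-th iteration of its epoch, the \emph{window} of node $i$ is $\{p,\dots,p+\beta_i-1\}\subseteq[d]$. Let $\xi_{i,t}$ vanish outside the window. For $k$ in the window, set
\[
\xi_{i,t}[k]=\frac{\gamma_i\theta_k+\sigma Z_{i,t,k}}{\sqrt{\beta_i}},
\]
with independent standard Gaussians $Z_{i,t,k}$. The loss is $f_{i,t}(x;\xi)=H(x)-\ip{\xi,x}$.

For each fixed choice of the signs, the $\xi_{i,t}$ are independent, with mean of norm $\gamma_i$ and variance $\sigma^2$. So Assumption~\ref{ass} holds. The sequence $u_t=\epsilon\theta$ changes at most $K-1\le M/D$ times, so it is a comparator. Its loss is $F_{i,t}(u_t)=-\epsilon\gamma_i\sqrt{\beta_i}$.

\emph{What a node knows.} Fix $i$, $t$, and a coordinate $k$ in the current window of $i$, so that $p\le k$. Let $\mathcal H$ be all the information allowed by \eqref{eq:cone}, together with the shared randomness. Node $j$ observes $\theta_k$ only at positions $p'\ge k-\beta_j+1$ of this epoch. Such an observation belongs to $\mathcal H$ only if $p'\le k-\max\{1,\dist(i,j)\}$. Thus node $j$ supplies at most $\beta_j-1$ observations, and none unless $\dist(i,j)<\beta_j$.

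After rescaling, an observation from node $j$ has the form $O=\gamma_j\theta_k+\sigma Z$. The rest of $\mathcal H$ is independent of $\theta_k$ and of these observations. By Bayes' rule, $\hat\theta_k:=\EE[\theta_k\mid\mathcal H]=\tanh Y$, where $Y$ is the sum of $\gamma_jO/\sigma^2$ over the observations. Given $\theta_k$, the variable $Y$ is Gaussian with mean $\iota\theta_k$ and variance $\iota$, for a constant $\iota\le\iota_i$. Since $\tanh$ is odd and $1$-Lipschitz,
\[
\EE\hat\theta_k^2=\EE[\theta_k\hat\theta_k]=\EE\tanh(\iota+\sqrt\iota Z)\le\iota+\EE\tanh(\sqrt\iota Z)=\iota\le\iota_i .
\]

\emph{The loss of the node.} Let $y=\EE[\xi_{i,t}\mid\mathcal H]$. Its coordinates in the window are $\gamma_i\hat\theta_k/\sqrt{\beta_i}$, and the others are zero. Hence
\[
\norm y\le G/2,\qquad \EE\norm y_1\le\gamma_i\sqrt{\beta_i\iota_i},\qquad\EE\norm y^2\le\gamma_i^2\iota_i .
\]
As $x_{i,t}$ is determined by $\mathcal H$, the definition of $H$ gives
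\[
\EE[F_{i,t}(x_{i,t})\mid\mathcal H]=H(x_{i,t})-\ip{y,x_{i,t}}\ge-\epsilon\norm y_1-\frac{\norm y^2}{2L}.
\]
Take expectations, subtract the comparator's loss, and sum over $i$ and $t$. This proves the bound on average over the signs, and hence for some fixed choice of them.

For a proper algorithm, replace $H$ by $0$ and use $-\ip{y,x}\ge-\epsilon\norm y_1$ for $x\in\Xcal$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:smooth}:}
\begin{proof}
\emph{Lower bound.} Lemma~\ref{lem:lower} with $\beta_i=1$ and $\gamma_i=G/2$ gives $\Rcal^*_L\ge nG\sqrt{PT}/8$. Now fix $U$ and $s$, and let $v=v_U(s)$. Take all $\beta_i=s$. Take $\gamma_i=0$ outside $U$, and on $U$ take
\[
\gamma_i=\gamma:=\frac{\psi(s,v)}{2\sqrt{sPT}} .
\]
The three entries of $\psi$ give, in order and for $i\in U$,
\[
\gamma\le\frac G2,\qquad \iota_i\le\frac{sv\gamma^2}{\sigma^2}\le\frac14,\qquad
\frac{T\gamma^2\iota_i}{2L}\le\gamma\cdot\frac{Tsv\gamma^3}{2L\sigma^2}\le\frac{\gamma\sqrt{sPT}}{16}.
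\]
Thus $\Rcal^*_L\ge|U|\gamma\sqrt{sPT}/16=|U|\psi(s,v)/32$. The two bounds together give $\Psi\le40\,\Rcal^*_L$.

\emph{Upper bound.} We form teams one at a time. Let $S$ be the set of unassigned nodes and $m=|S|$. For dyadic $s$, let $v(s)$ be the $\lceil m/(2\lambda)\rceil$-th smallest of the numbers $|B_i(s)\cap S|$, $i\in S$. The next team is
\[
U=\{i\in S:\ |B_i(s)\cap S|\ge v(s)\text{ for all dyadic }s\}.
\]
For $s\ge n$ we have $v(s)=m$, and no node is excluded. Each of the at most $\lambda$ smaller scales excludes fewer than $m/(2\lambda)$ nodes. So $|U|\ge m/2$, and the process ends after at most $\lambda$ teams.

A family of disjoint balls of dyadic radius $s$ centered in $U$ has at most $m/v(s)$ members. Lemma~\ref{lem:tune} below therefore gives $\Rcal_T(U)\lesssim\lambda^{2/3}mw$, with $w$ as defined there.

For dyadic $s\le\tau$, let $U_s=\{i\in S:|B_i(s)\cap S|\le v(s)\}$. This set has at least $m/(2\lambda)$ nodes, and $v_{U_s}(s)\le v(s)$. As $\psi$ is nonincreasing in $v$, we get $m\,\psi(s,v(s))\le2\lambda\Psi$. Also $mG\sqrt{PT}\le\Psi$. Hence $mw\le2\lambda\Psi$, and summing over teams gives $\Rcal_T\lesssim\lambda^{8/3}\Psi$.

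If ball sizes do not depend on the center, the first team is $[n]$ and $v(s)=v_{[n]}(s)$. Then $nw\le\Psi$, which gives the factor $\lambda^{2/3}$.
\end{proof}

\begin{Lemma}\label{lem:tune}
Let $G/D\le L<\infty$ and $|U|\le m$. Let $v(s)>0$ be defined for dyadic $s$ and constant for $s\ge n$. Suppose that every family of disjoint balls $B_i(s)$ with $i\in U$ has at most $m/v(s)$ members. Put
\[
w=\max\Big\{G\sqrt{PT},\ \max_{\text{dyadic }s\le\tau}\psi(s,v(s))\Big\}.
\]
Then either playing $0$ or a suitable run of MOG achieves $\Rcal_T(U)\lesssim\lambda^{2/3}mw$.
\end{Lemma}
\begin{proof}
Let $b$ be the least dyadic number with $G\sqrt{bPT}>w$. Then $b\ge2$ and $G^2bPT\le2w^2$. If $b>\tau/4$, then $GDT=G\sqrt{\tau PT}\le3w$, and playing $0$ suffices. So assume $b\le\tau/4$.

For dyadic $s\in[b,\tau]$, the first entry of $\psi(s,v(s))$ exceeds $w$. Hence at least one of the following holds:
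\[
\text{(A)}\quad\frac{\sigma^2PT}{v(s)}\le w^2,\qquad\qquad\text{(B)}\quad\frac{L\sigma^2P^2Ts}{v(s)}\le w^3 .
\]
If $s\ge w/(LP)$, then (B) implies (A). Moreover,
\[
\frac w{LP}\le\frac{wD}{GP}<\sqrt{b\tau}\le\frac\tau2 .
\]
So there is a least dyadic $r\ge b$ satisfying (A), and $r\le\max\{b,2w/(LP)\}\le\tau$.

Run MOG with these $b,r$ and with $\eta=P/(\lambda^{2/3}w)$. We bound the terms of Theorem~\ref{thm:main}, using $N_j\le m/v(s_j)$.

The first term is at most $\lambda^{2/3}mw$. For the second, \eqref{eq:id} gives $GbM\le G\sqrt{bPT}\sqrt{b/\tau}\le w$, and $L\ge G/D$ gives $2wGM/(LP)\le2w$. Hence $GrM\le2w$. For the third, $\eta TbG^2\le2w$, and (A) at $r$ gives $\eta TN_J\sigma^2\le mw$.

If $r=b$, the last term is absent. Otherwise (A) fails at $s_0,\dots,s_{J-1}$, so (B) holds at these scales. Together with $s_JN_J\le2s_{J-1}N_{J-1}$, this gives
\[
s_jN_j\le\frac{2mw^3}{L\sigma^2P^2T}\qquad(0\le j\le J).
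\]
Since (A) fails at $r/2$ and holds at $r$, we have $v(r/2)\ne v(r)$, and so $r/2<n$. With $b\ge2$, this gives $J+1\le\lambda$. Therefore
\[
L\eta^2\sigma^2T\,\Gamma\le L\eta^2\sigma^2T\cdot\frac{2\lambda^2mw^3}{L\sigma^2P^2T}=2\lambda^{2/3}mw.\qedhere
\]
\end{proof}

\textbf{Proof of Corollary~\ref{cor:ring}:}
\begin{proof}
From $s|B_i(s)|\ge\min\{s^2,sn\}$ we get $b_i\le1+\sigma/G+\sigma^2/(nG^2)$. Theorem~\ref{thm:lip} then gives $\Rcal^*_L\le\Rcal^*_\infty\lesssim\Rcal_0+n\sqrt{G\sigma PT}$. Together with Corollary~\ref{cor:free} and the option of playing $0$, this proves the upper bound.

For the general lower bound, take $U=[n]$ and $s=\lfloor\tau\rfloor$ in $\Psi$. By \eqref{eq:id} and $L\ge G/D$, the entries of $\psi$ are at least constant multiples of
\[
GDT,\qquad \sigma\sqrt{PT/n},\qquad \big(GDT\cdot\sigma^2PT/n\big)^{1/3}.
\]
The third is at least the minimum of the first two. Since also $\Psi\ge nG\sqrt{PT}$, we get $\Psi\gtrsim\min\{nGDT,\Rcal_0\}$.

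Now consider the ring. If $\sigma\le G$, then $n\sqrt{G\sigma PT}\le\Rcal_0$, and we are done. Otherwise take $U=[n]$ and $s=\min\{\lceil\sigma/G\rceil,\lfloor\tau\rfloor\}$. Then $v_U(s)\le2s\le4\sigma/G$, so
\[
\Psi\gtrsim n\min\big\{GDT,\ \sqrt{G\sigma PT},\ (L\sigma^2P^2T)^{1/3}\big\}.
\]
Adding the two lower bounds gives $\Psi\gtrsim Q$. Theorem~\ref{thm:smooth} completes the proof.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:dog}:}
\begin{proof}
First, $\norm{\W-\alpha\mathbf I}\le1-\alpha$. If $\alpha=\min_i\W_{ii}$, this holds because $\W-\alpha\mathbf I$ is nonnegative with row and column sums $1-\alpha$. If $\alpha=(1-\rho)/2$, note that $\W-\alpha\mathbf I$ preserves the span of $\mathbf1$ and its orthogonal complement. Its norm is $1-\alpha$ on the former and at most $\rho+\alpha=1-\alpha$ on the latter. So $\W=\alpha\mathbf I+(1-\alpha)\W'$ with $\norm{\W'}\le1$.

Define $\e_t=-\eta\sum_{s<t}(\W^{t-1-s}-\V)\bzeta_s$ and $\y_t=\x_t-\e_t$. Then $\EE\e_t=\mathbf0$, $\V\y_t=\V\x_t$, and
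\[
\y_{t+1}=\W\y_t-\eta\bmu_t-\eta\V\bzeta_t .
\]
Put $\mathbf a=\y_t-\uu_t$. By convexity of the squared norm,
\[
\norm{\W\mathbf a-\eta\bmu_t}^2\le\alpha\Big\|\mathbf a-\frac\eta\alpha\bmu_t\Big\|^2+(1-\alpha)\norm{\W'\mathbf a}^2\le\norm{\mathbf a}^2-2\eta\ip{\bmu_t,\mathbf a}+\frac{\eta^2nG^2}\alpha .
\]
The vector $\V\bzeta_t$ has mean zero given the past, and $\EE\norm{\V\bzeta_t}^2\le\sigma^2$ by \eqref{eq:var}. Since $\W\uu_t=\uu_t$,
\[
\EE\ip{\bmu_t,\y_t-\uu_t}\le\frac{\EE\norm{\y_t-\uu_t}^2-\EE\norm{\y_{t+1}-\uu_t}^2}{2\eta}+\frac\eta2\Big(\frac{nG^2}\alpha+\sigma^2\Big).
\]
Furthermore,
\[
\norm{\y_{t+1}-\uu_{t+1}}^2-\norm{\y_{t+1}-\uu_t}^2=n\ip{u_t-u_{t+1},\,2\bar x_{t+1}-u_t-u_{t+1}}\le2nD\norm{u_{t+1}-u_t}.
\]
So the numerators sum to at most $n(D^2+2DM)$. Now apply Lemma~\ref{lem:noise}, with $\EE\norm{\e_t}^2\le\eta^2\sigma^2\sum_{s\ge0}\norm{\W^s-\V}_F^2$ from \eqref{eq:var}. This proves the regret bound. The last claim follows from $\norm{\W^s-\V}_F^2\le n\rho^{2s}$.
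\end{proof}

\end{document}
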